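# RELAXING THE CAPACITIES DOES NOT CLOSE THE GAP IN UNDIRECTED CAPACITATED NETWORK DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether the fixed charge capacitated network design problem admits tight bounds when the network is undirected and the capacities may be exceeded. The answer is negative in the worst case, already for one commodity with one origin and one destination. Let $n$ be the number of edges, and fix $0<a\le b$ with $a+b<1$. Unless NP has quasi-polynomial algorithms, no polynomial algorithm always comes within a factor $2^{(\log n)^a}$ of the optimal cost, even if it may multiply all capacities by $2^{(\log n)^b}$. The same gap holds, without any complexity assumption, for linear relaxations of quasi-polynomial size whose constraints do not depend on the costs. If $a+b<1/2$, it also holds for cost-independent semidefinite relaxations of polynomial size.

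**Key words :** Capacitated network design, relaxation methods, capacity augmentation, hardness of approximation.

**Résumé**

Nous étudions la conception de réseaux non orientés à $n$ arêtes, avec coûts fixes et capacités. Soient $0<a\le b$ tels que $a+b<1$. À moins que NP n'admette des algorithmes quasi polynomiaux, aucun algorithme polynomial ne garantit un facteur $2^{(\log n)^a}$, même en multipliant les capacités par $2^{(\log n)^b}$. Le même écart vaut, au pire cas et sans hypothèse de complexité, pour les relaxations linéaires de taille quasi polynomiale indépendantes des coûts.

**Mots-clés :** Conception de réseau avec capacités, méthodes de relaxation, difficulté d'approximation.

## 1 Introduction

Gendron and Crainic [13] compared continuous and Lagrangean relaxations of three formulations of the multicommodity capacitated network design problem. The gaps between their lower and upper bounds sometimes exceeded 100%, and they proposed further valid inequalities as a remedy. They also distinguished their model from the *network loading problem*, where the network is undirected and no *bounding constraint* limits the number of facilities on an edge.

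This distinction has proved important. Network loading with origin-destination pairs can be approximated within a logarithmic factor [14]. With the bounding constraints, even a single pair in an undirected network is very hard to approximate [7]. The latter result concerns exact capacities, however. When all capacities are equal and there are no routing costs, a polylogarithmic excess of capacity is enough to obtain a polylogarithmic guarantee on cost [2, 3]. It is therefore natural to hope that some tractable relaxation is nearly tight on every undirected network, once moderate overloads are tolerated.

We show that this hope fails, even for a single pair. Under a standard complexity assumption, no polylogarithmic guarantee on cost is possible when capacities may be multiplied by $2^{(\log n)^{1-\varepsilon}}$, for any fixed $\varepsilon>0$ (Proposition 3). For linear relaxations of quasi-polynomial size that do not depend on the costs, the same conclusion needs no assumption (Proposition 7). To our knowledge, these are the first superpolylogarithmic lower bounds for this undirected problem that withstand polylogarithmic overloads.

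The usual reductions break down in undirected networks because flow can run backwards, and thus avoid a difficult choice of edges by a detour only three times as long. We make these detours multiply. Each step of a detour is itself a design problem, inside which the flow must make a detour again.

Section 2 states the problem and reviews earlier work. Section 3 constructs the networks and estimates their optimal values. The consequences for algorithms are drawn in Section 4, and those for linear and semidefinite relaxations in Section 5. Section 6 lists some remaining questions.

## 2 Formulations

We first state the special case of the model of [13] on which all our results are proved. We then define what is asked of a bounding procedure, and relate the question to the literature. Logarithms are in base 2.

### 2.1 Weak Formulation

Let $G=(N,E)$ be an undirected network with $n$ edges, an origin $s$, a destination $t$ and a demand $D$. Edge $e$ has a capacity $u_e$, a fixed cost $f_e$ and a routing cost $c_e$. We orient the edges arbitrarily, and write $\delta^+(i)$ and $\delta^-(i)$ for the edges leaving and entering node $i$. The flows in the two directions are $x_e^+,x_e^-\ge0$, and $x_e=x_e^++x_e^-$. The *weak formulation*, noted $W$, is

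$$Z=\min\ \sum_{e\in E}(c_ex_e+f_ey_e)\tag{1}$$

- *Flow conservation constraints*

$$\sum_{e\in\delta^+(i)}(x_e^+-x_e^-)-\sum_{e\in\delta^-(i)}(x_e^+-x_e^-)=\begin{cases}D&\text{if } i=s\\-D&\text{if } i=t\\0&\text{otherwise}\end{cases}\qquad\forall i\in N\tag{2}$$

- *Linking constraints*

$$x_e\le u_ey_e\qquad\forall e\in E\tag{3}$$

- *Bounding and integrality constraints*

$$0\le y_e\le1,\quad y_e\text{ integer}\qquad\forall e\in E\tag{4}$$

Its continuous relaxation is noted $CW$, with value $Z(CW)$. Replacing each edge by two opposite arcs gives an instance of the directed model of [13]. The optimal value is the same, since opposite flows can be cancelled.

### 2.2 Enlarged Capacities

For $\gamma\ge1$, a solution is *$\gamma$-feasible* if it satisfies (2), (4) and

$$x_e\le\gamma u_ey_e\qquad\forall e\in E.\tag{5}$$

Let $Z_\gamma$ be the least cost of such a solution. The additional capacity is free, so $Z_\gamma$ is at most the value obtained by relaxing the bounding constraints to $y_e\le\gamma$.

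Given a feasible instance, a *$(\rho,\gamma)$-bounding procedure* returns a number $Z_l$ such that

$$Z_\gamma/\rho\le Z_l\le Z.$$

A *$(\rho,\gamma)$-heuristic* returns a $\gamma$-feasible solution of cost at most $\rho Z$. Both $\rho$ and $\gamma$ may depend on $n$.

### 2.3 Related Problems and Formulations

In directed networks, the single-pair problem is as hard to approximate as label cover; see Even, Kortsarz and Slany [12], and Chakrabarty, Chekuri, Khanna and Korula [6]. Chakrabarty, Krishnaswamy, Li and Narayanan [7] extend this to undirected networks with exact capacities. Andrews [1] proves an $\Omega((\log n)^{1/2-\varepsilon})$ hardness bound for the uncapacitated problem with many pairs. That bound is unaffected by overloads.

Without bounding constraints, a polylogarithmic approximation is due to Chekuri, Hajiaghayi, Kortsarz and Salavatipour [9], and a logarithmic one to Gholami and Hajiaghayi [14]. Without routing costs, heuristics with $\rho$ and $\gamma$ both polylogarithmic are known for uniform edge capacities [2, 3] and uniform node capacities [20]. Proposition 4 shows that, unless NP has quasi-polynomial algorithms, they cannot be extended to arbitrary capacities.

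Our construction borrows several ideas. A single level is essentially the label cover network of [6, 12] without its orientation. The observation that an unsatisfied constraint forces a detour appears in Kortsarz's work on spanners [18]. Substituting a graph for its own edges is a classical way to amplify a gap [17], and Chuzhoy, Kim and Nimavat [10] use a different multilevel construction for disjoint paths. What we add is an estimate of the cost per unit of flow, Proposition 2, which doubles at each level while the permitted overload stays the same.

## 3 Nested Networks

In this section, we associate a sequence of networks with a game. We show that these networks are cheap when the game is satisfiable, and expensive, even with enlarged capacities, when it is far from satisfiable.

### 3.1 Definitions

A *game* consists of a bipartite multigraph without isolated vertices, with vertex set $V=V_1\cup V_2$ and a set $Q$ of $m$ edges, called *constraints*. Each vertex $v$ has a finite set $\Sigma_v$ of *labels*. Each constraint $q=(v,w)$, where $v\in V_1$ and $w\in V_2$, has a nonempty relation $R_q\subseteq\Sigma_v\times\Sigma_w$. The *size* of the game is $S=\sum_v|\Sigma_v|+\sum_q|R_q|$.

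A labeling, possibly partial, *satisfies* $q$ if both ends of $q$ are labeled and the pair of labels belongs to $R_q$. The *value* of the game is the largest fraction of constraints that a labeling satisfies.

Each label $l\in\Sigma_v$ also has a *price* $\pi(v,l)\ge1$. We note $\omega_K$ the largest fraction of constraints satisfied by a partial labeling that uses only labels of price at most $K$. In Section 4 all prices equal 1, and $\omega_K$ is then the value for every $K\ge1$.

Let $D_i=m^i$. We define networks $G_0,G_1,\dots$, each with two terminals $s$ and $t$, and with all routing costs equal to 1. The network $G_0$ is a single edge of capacity 1 and fixed cost 1. For $i\ge1$, the network $G_i$ has nodes $s$, $s'$ and $t$, a node for each $v\in V$, and a node $(v,l)$ for each $l\in\Sigma_v$. They are joined as follows:

- *Entry edge.* The edge $\{s,s'\}$ has capacity and fixed cost $D_i$.
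- *Vertex edges.* The edge $\{s',v\}$ if $v\in V_1$, or $\{v,t\}$ if $v\in V_2$, has capacity and fixed cost $\deg(v)D_{i-1}$.
- *Label edges.* The edge $\{v,(v,l)\}$ has capacity $\deg(v)D_{i-1}$ and fixed cost $\pi(v,l)\deg(v)D_{i-1}$.
- *Copies.* For each $q=(v,w)$ and each $(l,l')\in R_q$, we add a new copy of $G_{i-1}$, whose terminals are identified with $(v,l)$ and $(w,l')$.

The *instance of depth $h\ge1$* is $G_h$ with demand $D=D_h$. If $G_i$ has $n_i$ edges, then $mn_{i-1}\le n_i\le1+2S+Sn_{i-1}$. Hence

$$u_e\le D\le n\le(4S)^h\qquad\forall e\in E.\tag{6}$$

The prices affect only the fixed costs. With unit prices, $f_e=u_e$ for every edge.

### 3.2 Optimal Values

The first result describes the solutions that make no detour. For a complete labeling $\sigma$, let

$$\Delta(\sigma)=\frac1m\sum_{v\in V}\deg(v)\bigl(\pi(v,\sigma_v)-1\bigr).$$

**Proposition 1**

a) *The instance of depth $h$ is feasible. With unit prices, $Z(CW)=(10h+2)D$.*

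b) *Every labeling $\sigma$ that satisfies all constraints defines a feasible solution, independent of the prices, whose cost is $(10h+2+h\Delta(\sigma))D$. Its open edges are saturated, and their total capacity is $(5h+1)D$.*

**Proof:**

Choose one pair in each relation $R_q$. In $G_i$, send $D_{i-1}$ units through each of the $m$ corresponding copies, using the label edges and vertex edges at its two ends. Proceed recursively inside these copies. This flow respects the capacities, and each unit crosses exactly $5h+1$ edges. Opening all edges therefore gives a feasible solution.

With unit prices, setting $y_e=x_e/u_e$ gives a solution of $CW$ of cost $2(5h+1)D$. Conversely, every $s$–$t$ path has at least $5h+1$ edges, and (3) gives $f_ey_e\ge x_e$. This proves part a).

For part b), choose the pairs given by $\sigma$ and open only the edges that carry flow. Each of them is saturated, so the total open capacity and the routing cost both equal $(5h+1)D$. For $1\le i\le h$, the solution uses $m^{h-i}$ copies of $G_i$. In each of them, the fixed cost of the open outermost label edges exceeds their capacity by $\Delta(\sigma)D_i$. The total excess is $h\Delta(\sigma)D$. $\square$

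The next result is the basis for all that follows.

**Proposition 2**

*Let $\gamma\ge1$ and $K=4\gamma2^h$. If $\omega_K\le K^{-3}$, then the instance of depth $h$ satisfies $Z_\gamma\ge2^hD$.*

**Proof:**

We prove a stronger statement by induction on $i\le h$. Suppose that $(x,y)$ satisfies (4) and (5) on $G_i$, and carries a net amount $\phi\ge0$ from one terminal to the other, with conservation at all other nodes. We claim that its cost is at least $2^i\phi$.

For $i=0$, the routing cost suffices. Let $i\ge1$. Reversing the flow if necessary, we assume that it goes from $s$ to $t$, and that $\phi>0$. Let $L_v$ be the set of labels of $v$ whose label edges, outside the copies, are open. The entry edge is open as well. If the fixed cost of the entry edge, or that of the open label edges, is at least $2^i\phi$, the claim holds. We may thus assume that

$$D_i<2^i\phi,\qquad\sum_{v\in V}\deg(v)D_{i-1}\sum_{l\in L_v}\pi(v,l)<2^i\phi.\tag{7}$$

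A copy $H$ of $G_{i-1}$ meets the rest of the network only at its terminals. It therefore carries a net amount $\phi_H\ge0$ from one of them to the other. Within $H$, the first terminal is incident to a single edge, of capacity $D_{i-1}$. Hence

$$\phi_H\le\gamma D_{i-1}.\tag{8}$$

Replace each copy by one edge carrying this net flow. Decompose the resulting flow into cycles and simple $s$–$t$ paths, the paths having total value $\phi$. Without the copies, the network consists of two trees, one containing $s$ and the other $t$. Every copy joins one tree to the other, so each path crosses an odd number of copies.

Call a path *direct* if it crosses exactly one copy. Such a path has the form

$$s,\ s',\ v,\ (v,l),\ (w,l'),\ w,\ t,\qquad\text{with } l\in L_v,\ l'\in L_w.$$

We show that the direct paths carry at most $\phi/2$.

Call $v$ *crowded* if $\sum_{l\in L_v}\pi(v,l)>K$. By (7), the vertex edges of the crowded vertices have total capacity at most $2^i\phi/K$. The direct paths that meet a crowded vertex therefore carry at most $\gamma2^i\phi/K\le\phi/4$.

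Let $A$ be the number of copies whose terminals are both open labels of vertices that are not crowded. At each such vertex, choose a label from $L_v$, uniformly and independently. There are at most $K$ choices, each of price at most $K$. Each of the $A$ copies has both its labels chosen with probability at least $K^{-2}$, and for copies of the same constraint these events are disjoint. The expected number of satisfied constraints is thus at least $A/K^2$. It follows that

$$A\le K^2\omega_Km\le m/K.$$

By (8) and (7), the remaining direct paths carry at most

$$A\gamma D_{i-1}\le\gamma D_i/K\le\gamma2^i\phi/K\le\phi/4.$$

At least half of the flow therefore crosses three copies or more, which gives

$$\sum_H\phi_H\ge\frac\phi2+\frac{3\phi}2=2\phi.$$

The copies have no edge in common. By induction, their total cost is at least $2^{i-1}\sum_H\phi_H\ge2^i\phi$. $\square$

The entry edge plays two roles in this proof. Its capacity prevents the flow from concentrating in the few copies that offer a direct path. Its fixed cost penalizes a flow that is spread thinly over many copies.

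## 4 Algorithmic Issues

We now apply the construction to games that are hard to solve. We treat bounding procedures and heuristics first, then problems without routing costs, and finally problems where convex costs replace the capacities.

### 4.1 Bounding Procedures and Heuristics

A game is a *projection game* if, in each relation, every label of the vertex in $V_1$ is paired with at most one label of the vertex in $V_2$. In the *$r$-fold repetition* of a game, the vertices, constraints and labels are $r$-tuples of the original ones, and a constraint is satisfied when all its coordinates are. Its size is at most $S^r$.

We use three known results:

- *The PCP theorem* [4]. For some $\varepsilon>0$, a 3-SAT formula can be transformed in polynomial time into a projection game, whose value is 1 if the formula is satisfiable and at most $1-\varepsilon$ otherwise.
- *Parallel repetition* (Raz [23]; in this form, Rao [22], see also [11]). For every $\varepsilon>0$, there is $\beta>0$ such that the $r$-fold repetition of any projection game of value at most $1-\varepsilon$ has value at most $2^{-\beta r}$.
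- *Games of small value* (Dinur and Steurer [11]). For every constant $\tau>0$, it is NP-hard to distinguish games of size $S$ and value 1 from those of value at most $(\log S)^{-\tau}$.

Let QP be the class of problems solvable in deterministic quasi-polynomial time. The exponential time hypothesis implies that 3-SAT cannot be solved in time subexponential in the number of variables. Our main result is the following.

**Proposition 3**

*Consider undirected single-pair instances with $c_e=1$ and $f_e=u_e$ for all $e$, whose capacities and demand are integers not exceeding $n$. On these instances, there is neither a polynomial $(\rho,\gamma)$-bounding procedure nor a polynomial $(\rho,\gamma)$-heuristic in any of the following cases:*

a) *$\rho$ is constant and $\gamma=(\log n)^\tau$ for a constant $\tau>0$, unless $\mathrm P=\mathrm{NP}$;*

b) *$\rho=2^{(\log n)^a}$ and $\gamma=2^{(\log n)^b}$ for constants $0<a\le b$ with $a+b<1$, unless $\mathrm{NP}\subseteq\mathrm{QP}$;*

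c) *$\rho=\gamma=2^{\kappa\sqrt{\log n/\log\log n}}$ for a suitable constant $\kappa>0$, unless the exponential time hypothesis fails.*

**Proof:**

In each case, we transform a formula of length $\ell$ into an instance of depth $h\ge24$, with unit prices, such that $\rho(n)\le2^{h/3}$ and

$$\begin{aligned}Z&=Z(CW)=(10h+2)D&&\text{if the formula is satisfiable,}\\Z_{\gamma(n)}&\ge2^hD&&\text{otherwise.}\end{aligned}\tag{9}$$

For $h\ge24$, we have $10h+3<2^{h/3}$. A bounding procedure then returns at most $(10h+2)D$ exactly when the formula is satisfiable. Likewise, a heuristic returns a solution of cost below $2^hD$ exactly when the formula is satisfiable. Inputs of bounded size can be ignored.

For part a), fix a constant $h\ge\max(24,3\log\rho)$, and use games whose value is 1 or at most $(\log S)^{-3\tau-1}$. By (6), the instance has polynomial size, and $K=4\gamma(n)2^h=O((\log S)^\tau)$. For large $S$, Propositions 1 and 2 give (9).

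For the other two parts, take integers $k\ge h$. We use the $r$-fold repetition of the game given by the PCP theorem, with $r=\lceil12k/\beta\rceil$. For the overload $2^k$, we have $K=2^{h+k+2}\le2^{4k}$. An unsatisfiable formula thus gives a game of value at most $2^{-12k}\le K^{-3}$. Hence (9) holds whenever $\gamma(n)\le2^k$. By (6), both $n$ and the construction time are at most

$$2^{O(hk\log\ell)}.\tag{10}$$

For part b), set

$$\Lambda=(\log\ell)^{2/(1-a-b)},\qquad h=\lceil3\Lambda^a\rceil,\qquad k=\lceil3\Lambda^b\rceil.$$

The exponent in (10) is $O(\Lambda/\log\ell)$, so $\log n\le\Lambda/2$ for large $\ell$. Therefore $\rho(n)\le2^{h/3}$ and $\gamma(n)\le2^k$. Satisfiability would be decided in the quasi-polynomial time $2^{O(\Lambda)}$.

For part c), set $\Lambda=\ell^{1/4}$ and $h=k=\lceil3\kappa\sqrt{\Lambda/\log\Lambda}\,\rceil$. For large $\ell$, the exponent in (10) is at most an absolute constant times $\kappa^2\Lambda$. For small $\kappa$, we again have $\log n\le\Lambda/2$, and the same two inequalities follow. Satisfiability would be decided in time $2^{O(\ell^{1/4})}$. This is subexponential in the number of variables, because the number of distinct clauses is at most cubic in it. $\square$

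By (9), the difficulty already lies in distinguishing instances where the weak bound is exact from instances where it is very poor.

### 4.2 Pure Fixed Costs

Routing costs are not essential to the result.

**Proposition 4**

a) *When $\rho=\gamma$, Proposition 3 also holds for instances with $c_e=0$ and $f_e=1$ for all $e$. This covers every constant unless $\mathrm P=\mathrm{NP}$, the factor $2^{(\log n)^a}$ for $0<a<1/2$ unless $\mathrm{NP}\subseteq\mathrm{QP}$, and the factor of part c) under the exponential time hypothesis.*

b) *Suppose that a heuristic must satisfy (3), but may install and pay for up to $\gamma$ facilities on each edge. Then all three cases of Proposition 3 hold for such heuristics on instances with $c_e=0$ and $f_e=u_e$.*

**Proof:**

Remove the routing costs from the instances of Proposition 3. A satisfiable formula gives a solution of cost $(5h+1)D$. Suppose that the formula is unsatisfiable.

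Every $\gamma$-feasible solution has $\sum_ex_e\le\gamma\sum_eu_ey_e$. By (9),

$$\sum_eu_ey_e\ge\frac{2^hD}{1+\gamma}\ge\frac{2^hD}{2\gamma}.\tag{11}$$

This exceeds $\rho(5h+1)D$ when $\rho=\gamma\le2^{h/3}$. Now replace each edge $e$ by a path of $u_e$ edges, each of capacity $u_e$ and fixed cost 1. The optimal values do not change. By (6), $\log n$ at most doubles, so it remains at most $\Lambda$ in cases b) and c) of Proposition 3. This proves part a).

In part b), a solution $(x,y)$ yields the $\gamma$-feasible solution $(x,\min(y,1))$. Therefore

$$2\sum_eu_ey_e\ge\sum_e\bigl(x_e+u_e\min(y_e,1)\bigr)\ge2^hD,$$

and the cost again exceeds $\rho(5h+1)D$. $\square$

### 4.3 Convex Routing Costs

In energy-efficient routing, there are no capacities, and an edge that carries $x_e>0$ costs $f_e+\mu_ex_e^p$, where $p>1$. Polylogarithmic approximations are known in undirected networks when the edges share one cost function [2, 3].

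In effective resistance design, edges have costs and conductances, and one seeks a subgraph of least $s$–$t$ resistance within a budget. Chan, Lau, Schild, Wong and Zhou [8] give a constant factor for unit data. For general data, they exclude factors below 2 under the small-set expansion conjecture.

**Proposition 5**

*Fix $0<a<1/2$ and a rational $p>1$. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no polynomial algorithm approximates either of the following undirected problems within $2^{(\log n)^a}$:*

a) *energy-efficient routing for one pair, with edge-dependent $f_e$ and $\mu_e$;*

b) *effective resistance design with arbitrary costs and conductances, even if the budget may be exceeded by the same factor.*

**Proof:**

Choose $a'$ with $a<a'<1/2$, and take the instances of Proposition 3 b) for the exponents $(a',a')$. Then $k=h$ and $(\log n)^a=o(h)$. It suffices to exhibit a gap of $2^{\Omega(h)}$. Put $\gamma=2^{h/2}\le 2^k$.

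Suppose that the formula is unsatisfiable. Consider any flow of value $D$, now ignoring the capacities, whose support $E'$ satisfies $u(E')=\sum_{e\in E'}u_e<\gamma D/2$. By (11), $E'$ cannot carry $D$ units with capacities $\gamma u_e$. It therefore has an $s$–$t$ cut $F$ with $u(F)<D/\gamma$. By convexity,

$$\sum_{e\in F}u_e\left(\frac{x_e}{u_e}\right)^p\ge u(F)\left(\frac D{u(F)}\right)^p\ge\gamma^{p-1}D.\tag{12}$$

For part a), let $f_e=u_e$, and let $\mu_e$ be $u_e^{1-p}$ rounded up to a power of 2. By (12), an unsatisfiable formula gives a cost of at least $\min(\gamma/2,\gamma^{p-1})D$. By Proposition 1 b), a satisfiable one gives at most $3(5h+1)D$.

For part b), let the cost and the conductance of $e$ both be $u_e$, and let the budget be $(5h+1)D$. The resistance of a subgraph is the minimum of $D^{-2}\sum_ex_e^2/u_e$ over its flows of value $D$. A satisfiable formula gives a resistance of at most $(5h+1)/D$ within the budget. Otherwise, by (12) with $p=2$, every subgraph of cost below $\gamma D/2$ has resistance at least $\gamma/D$. $\square$

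## 5 Relaxations

This section removes the complexity assumptions for bounds computed by linear or semidefinite programming. We define these relaxations, bound the rank of a family of matrices, and then recover these matrices from the nested networks.

### 5.1 Definitions

Fix a network, its capacities and its demand. A *linear relaxation* $X$ is a set of vectors $(x,y)$ that contains all feasible solutions of $W$ and is the projection of a polyhedron. Its size $|X|$ is the number of inequalities of that polyhedron. A *semidefinite relaxation* is defined in the same way, as a linear image of an affine section of the cone of positive semidefinite matrices of order $|X|$.

The set $X$ may depend arbitrarily on the network, but not on the costs. We note $Z(X)$ the infimum of (1) over $X$.

When $D\le n$ and the data are integers, the bounds of [13], written for $W$, are values of linear relaxations of polynomial size. This includes the Lagrangean bounds with knapsack inequalities at $s$ and $t$, since dynamic programming describes each knapsack hull with $O(nD)$ inequalities.

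The *nonnegative rank* of a matrix $M$ is the least dimension in which $M(\xi,\zeta)=\langle A_\xi,B_\zeta\rangle$ for nonnegative vectors $A_\xi$ and $B_\zeta$. The *semidefinite rank* is the least order for which this holds with positive semidefinite matrices.

### 5.2 Rank Bounds

We write $\mathbb E$ for the average over $z\in\{-1,1\}^\nu$. Let $\chi_I(z)=\prod_{i\in I}z_i$ and $\hat F(I)=\mathbb E[F\chi_I]$.

Grigoriev [16] and Schoenebeck [24] prove the following. There is a constant $0<\delta<1/4$ such that, for all large $\nu$ and $d=\lceil\delta\nu\rceil$, some system of $O(\nu)$ equations $\chi_I(z)=\pm1$, with $|I|=3$, has two properties. First, the fraction $\theta(z)$ of violated equations is at least $1/3$ for every $z$. Second, there is a real function $P$ such that

$$\mathbb E[P]=1,\qquad\mathbb E[P\theta]=0,\qquad|\hat P(I)|\le1\ \ \forall I,\qquad\mathbb E[P\psi^2]\ge0\ \text{ if }\deg\psi\le2d.\tag{13}$$

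Here $P$ is the density of their pseudo-expectation, truncated at degree $4d$. Note that $\mathbb E[\theta]=1/2$ and $\|P\|_\infty\le2^\nu$. Moreover, $\mathbb E[PF]\ge0$ for every nonnegative function $F$ of at most $2d$ variables, since $\sqrt F$ has degree at most $2d$.

An *encoding* consists of a finite alphabet $\Xi$ and, for each $\zeta$ in a finite index set, maps $g_1^\zeta,\dots,g_\nu^\zeta:\Xi\to\{-1,1\}$. Its *matrix* is

$$M(\xi,\zeta)=\theta\bigl(g_1^\zeta(\xi_1),\dots,g_\nu^\zeta(\xi_\nu)\bigr)-2^{-d},\qquad\xi\in\Xi^\nu.\tag{14}$$

The next result follows from the lifting theorems of [19] and [21]. We give the details because the shift $2^{-d}$ must be exponentially small.

**Proposition 6**

*For all large $\nu$:*

a) *there is an encoding with $\log|\Xi|=O(\log\nu)$ whose matrix has nonnegative rank greater than $2^d$;*

b) *there is an encoding with $\log|\Xi|=4\nu$ whose matrix has semidefinite rank greater than $2^{d^2}$.*

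**Proof:**

For part a), we use Lemma 2.3 of Kothari, Meka and Raghavendra [19], in the following slightly weaker form. There is a constant $\alpha\ge2$ and, for each integer $\ell\ge\alpha\log\nu$, a function $g:\{0,1\}^\ell\times\{0,1\}^\ell\to\{-1,1\}$ with this property. Let $F\ge0$ have mean 1, and suppose that the matrix $F(g(\xi_1,\zeta_1),\dots,g(\xi_\nu,\zeta_\nu))$ has nonnegative rank at most $2^{\ell d/\alpha}$. Then

$$F=\sum_j\lambda_jC_j(1+\psi_j)+J,$$

where:

- $\lambda_j\ge0$ and $\sum_j\lambda_j\le1$;
- each $C_j$ is a product of at most $d$ factors $1\pm z_i$, on distinct variables;
- $\mathbb E[\psi_j]=0$ and $|\hat\psi_j(I)|\le2^{-\ell|I|/\alpha}$ for all $I$;
- $J\ge0$ and $\mathbb E[J]\le2^{-\ell d/\alpha}$.

Take $\ell=\lceil2\alpha\log\nu\rceil$, $\Xi=\{0,1\}^\ell$ and $g_i^\zeta=g(\cdot,\zeta_i)$. If $M$ had nonnegative rank at most $2^d$, the lemma would apply to $F=(\theta-2^{-d})/(1/2-2^{-d})$. By (13), $\mathbb E[PF]<-2^{-d}$.

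For each $i\ge1$, the Fourier coefficients of $\psi_j$ of degree $i$ have absolute sum at most $\nu^i\nu^{-2i}=\nu^{-i}$. Write $\psi_j=\psi_j'+\psi_j''$, where $\psi_j'$ collects the terms of degree at most $d$.

The coefficients of $\psi_j'$ have absolute sum at most 1. Thus $1+\psi_j'$ is a nonnegative combination of 1 and of functions $1\pm\chi_I$ with $|I|\le d$. Their products with $C_j$ are nonnegative functions of at most $2d$ variables, so $\mathbb E[PC_j(1+\psi_j')]\ge0$.

The coefficients of $\psi_j''$ have absolute sum at most $\nu^{-d}$, and those of $C_j$ at most $2^d$. Since $|\hat P(I)|\le1$, we get $|\mathbb E[PC_j\psi_j'']|\le(2/\nu)^d$. Finally, $|\mathbb E[PJ]|\le2^\nu\nu^{-2d}$. As $d\ge\delta\nu$, for large $\nu$ we obtain

$$\mathbb E[PF]\ge-(2/\nu)^d-2^\nu\nu^{-2d}>-2^{-d},$$

which is a contradiction.

For part b), we use the quantitative rank theorem of Lee, Raghavendra and Steurer [21, Section 3]. Let $F$ take values in $[0,1]$, let $P$ satisfy the first and last conditions of (13), and suppose that $\mathbb E[PF]<-\varepsilon$ with $0<\varepsilon\le1$. For $T\ge2\nu$, consider the matrix $F(\zeta_{\xi_1},\dots,\zeta_{\xi_\nu})$, indexed by $1\le\xi_1<\dots<\xi_\nu\le T$ and $\zeta\in\{-1,1\}^T$. Its semidefinite rank is at least

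$$\left(\frac{c\,\varepsilon T}{d\nu^2\|P\|_\infty\log T}\right)^{d}\left(\frac\varepsilon{\|P\|_\infty}\right)^{3/2}\sqrt{\mathbb E[F]},$$

where $c>0$ is an absolute constant.

Take $F=\theta-2^{-d}$, $\varepsilon=2^{-d-1}$ and $T=2^{4\nu}$. For large $\nu$, the bound is at least $2^{2\nu d-3\nu}>2^{d^2}$. This matrix is a submatrix of (14) for $\Xi=\{1,\dots,T\}$ and $g_i^\zeta(j)=\zeta_j$. $\square$

### 5.3 Strength of the Relaxations

We can now state our second main result.

**Proposition 7**

*Fix $0<a\le b$ and $\tau\ge1$, and let $\rho=2^{(\log n)^a}$ and $\gamma=2^{(\log n)^b}$. In each case below, there are arbitrarily large feasible undirected single-pair networks, with unit routing costs, on which every relaxation $X$ of the stated kind satisfies*

$$Z_\gamma>\rho\,Z(X)$$

*for some choice of positive fixed costs:*

a) *$a+b<1$, and $X$ is linear with $|X|\le2^{(\log n)^\tau}$;*

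b) *$a+b<1/2$, and $X$ is semidefinite with $|X|\le n^\tau$.*

**Proof:**

Let $\Lambda$ be large, $h=\lceil3\Lambda^a\rceil$, $k=\lceil3\Lambda^b\rceil$ and $K=2^{h+k+2}$. Set $\nu=\lceil\Lambda^{\tau+1}\rceil$ in part a), and $\nu=\lceil\sqrt\Lambda\,\rceil$ in part b). In both cases $k=o(d)$. Take the system of Section 5.2 and the corresponding encoding of Proposition 6.

Define a game in which $V_1$ is the set of equations and $V_2$ is the set of variables that occur in them. There is one constraint for each occurrence. A variable is labeled by an element of $\Xi$, and an equation by three such elements, one for each of its variables. A constraint requires the two labels to agree on the common variable.

For given $\zeta$, call a label of an equation *wrong* if the three signs obtained through the maps $g_i^\zeta$ violate the equation. Suppose that wrong labels are declared to satisfy no constraint. Any labeling of the variables decodes to an assignment that violates at least a third of the equations. Each violated equation loses at least one of its three constraints. We thus have a projection game of value at most $8/9$. By parallel repetition, there is $r=O(k)$, independent of $\zeta$, for which its $r$-fold repetition has value at most $K^{-3}$.

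Our network is the instance of depth $h$ for the $r$-fold repetition of the original game, with all its labels. It does not depend on $\zeta$. By (6), $\log n=O(hk\log(\nu|\Xi|))$. Hence:

- in part a), $\log n=O(\Lambda^{a+b}\log\Lambda)=o(\Lambda)$, and $|X|+1\le2^d$;
- in part b), $\log n=O(\Lambda^{a+b+1/2})=o(\Lambda)$, and $|X|+1\le2^{d^2}$.

In both cases, $\rho\le2^{h/3}$ and $\gamma\le2^k$.

Each $\zeta$ now defines prices. A label of a tuple of equations has price 1 plus $K$ times its number of wrong coordinates. All other labels have price 1. The labels of price at most $K$ have no wrong coordinate, so $\omega_K\le K^{-3}$. By Proposition 2,

$$Z_\gamma\ge2^hD\qquad\text{for every }\zeta.\tag{15}$$

Each $\xi\in\Xi^\nu$ defines a labeling that satisfies all constraints. Since all tuples of equations have the same degree, this labeling has $\Delta=Kr\,(M(\xi,\zeta)+2^{-d})$. Proposition 1 b) gives a feasible solution $(x^\xi,y^\xi)$, independent of $\zeta$, whose cost under $\zeta$ is

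$$B+hKrD\,M(\xi,\zeta),\qquad\text{where }B=(10h+2+hKr\,2^{-d})D.\tag{16}$$

Since $hKr=2^{O(k)}$ and $k=o(d)$, we have $B\le(10h+3)D$.

Suppose that $Z(X)\ge B$ for every $\zeta$. We apply the factorization argument of Yannakakis [25]; see also [5, 15]. By duality, the cost under $\zeta$ minus $B$ equals, on the set that projects onto $X$, a nonnegative constant plus an inner product. One factor of this product is the slack vector, or the semidefinite matrix, of the point. The other is a nonnegative vector, or a positive semidefinite matrix, that depends only on $\zeta$. In the semidefinite case, we first restrict to the smallest face of the cone that contains the feasible matrices, so that strong duality holds.

Evaluate this identity at a fixed preimage of each $(x^\xi,y^\xi)$. By (16), $M$ has nonnegative rank, or semidefinite rank, at most $|X|+1$. This contradicts Proposition 6.

Thus $Z(X)<(10h+3)D$ for some $\zeta$. Since $\rho(10h+3)<2^h$, the result follows from (15). $\square$

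## 6 Conclusions and Perspectives

We have shown that the difficulty created by the bounding constraints does not come from enforcing them exactly. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, the polylogarithmic guarantees available for network loading are lost when each edge is limited to $2^{(\log n)^{1-\varepsilon}}$ facilities and the result is compared with the capacitated optimum. Without any complexity assumption, no cost-independent family of quasi-polynomially many valid inequalities restores them, with or without additional variables. These are worst-case statements, and they do not predict the gaps on the test problems of [13].

Three questions are left open by this work:

- We prove no matching upper bound. In particular, we do not show that the condition $a+b<1$ is best possible.
- Our semidefinite bound requires $a+b<1/2$. An encoding with a smaller alphabet in Proposition 6 b) could extend this range.
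- Under $\mathrm P\ne\mathrm{NP}$ alone, we exclude only constant factors on the cost. A gadget of polynomial size that forces longer detours would give more.
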